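# Optimal iterative methods for split feasibility problems with γ-summing operators and for linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many products with $S$ and $S^*$ are needed to solve the split feasibility problem $x\in C$, $Sx\in Q$, where $S$ maps a Hilbert space into a Banach space $E$. The two convex sets are known, and other computations are not counted. Suppose that the problem is consistent, that $S$ is γ-summing, and that $E$ satisfies a one-sided martingale inequality, as UMD spaces and $L_1$ do. We construct a shrinking projection method with residual $O(N^{-3/2})$ after $N$ products, whose outputs converge strongly to the nearest solution. Conversely, deterministic methods attain this rate uniformly in $L_2([0,1];E)$ only if the inequality holds, and the optimal constant is the martingale constant up to an absolute factor. We also determine the deterministic complexity of linear separability and of $\ell_2$-$\ell_1$ matrix games with $m$ rows of norm at most one. In high dimension and for $m^{-1/2}\log m\le\varepsilon<1$, it is $\Theta(\min\{\varepsilon^{-2},(\varepsilon^{-1}\log m)^{2/3}\})$.

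**Keywords:** Banach space, split feasibility problem, shrinking projection method, oracle complexity, martingale inequality.

**MSC:** 47J25, 90C25, 46B09, 68Q17.

## 1. Introduction

Let $H$ be a real Hilbert space, $E$ a real Banach space and $S:H\to E$ a bounded linear operator. Given nonempty closed convex sets $C\subset H$ and $Q\subset E$, the split feasibility problem asks for a point of
$$\Gamma:=C\cap S^{-1}Q.$$
The *residual* of $x\in C$ is $\operatorname{dist}(Sx,Q)$.

**Definition 1.1.** A *product* is one evaluation $h\mapsto Sh$ or $y\mapsto S^*y$. A *method* is a deterministic procedure that knows all the data except $S$, including any stated bounds, and learns about $S$ only through adaptively chosen products. Its cost is the number of products.

**Definition 1.2.** Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian variables. For $z_1,\dots,z_k\in E$ put
$$\gamma(z_1,\dots,z_k)=\Big(\mathbb E\Big\|\sum_j\xi_jz_j\Big\|^2\Big)^{1/2}.$$

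1. The operator $S$ is *γ-summing* if $\|S\|_\gamma:=\sup\gamma(Se_1,\dots,Se_k)$ is finite, the supremum being over finite orthonormal systems.
2. We write $\beta(E)\le\infty$ for the least constant such that
$$\mathbb E\Big\|\sum_jd_j\Big\|^2\le\beta(E)^2\,\mathbb E\,\gamma(d_1,\dots,d_k)^2\tag{1.1}$$
for all $E$-valued martingale difference sequences on finite probability spaces.

**Example 1.3** ([11]). If $E$ is a Hilbert space, then $\|S\|_\gamma$ is the Hilbert–Schmidt norm. An integral operator $(Sx)(\omega)=\langle x,k(\omega)\rangle$ into $L_p$, $1\le p<\infty$, is γ-summing whenever $k\in L_p(H)$.

**Example 1.4** ([9, 11]). Inequality (1.1) is the Gaussian form of one of Garling's randomized UMD inequalities. It holds in every UMD space, in particular in $L_p$ for $1<p<\infty$. It also holds in $L_1$.

The split feasibility problem goes back to Censor and Elfving [5], and the standard iteration for it is Byrne's CQ algorithm [2]. Takahashi and Yao [22] treated a Banach range by a hybrid projection method. Song [19] took $Q$ to be the fixed point set of a firmly nonexpansive-like mapping $T$. With $J$ the duality mapping, Song proved strong convergence of a Halpern iteration built on the step
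$$x\mapsto x-\delta S^*J(Sx-TSx).\tag{1.2}$$
That theorem gives no rate. For the step (1.2) alone, summing the estimate in [19, Lemma 3.2] bounds the least of the first $N$ values of $\|Sx-TSx\|$ by $O(N^{-1/2})$. Accelerated methods [16, 17] give $O(1/N)$ for a Hilbert range and $O(\sqrt{\log m}/N)$ for $\ell_\infty^m$.

Faster rates are known in special cases. One is the conjugate gradient method for compact operators between Hilbert spaces [10]. Another is due to Karmarkar, O'Carroll and Sidford [12], who solve $\ell_2$-$\ell_1$ games for an $m\times d$ matrix with $\varepsilon^{-2/3}$ products, up to factors polylogarithmic in $m$, $d$ and $1/\varepsilon$. Kornowski and Shamir [13] proved a lower bound of order $\varepsilon^{-2/3}\log^{-1/3}(md)$. See also [24] for randomized methods and [23] for games between two simplices.

We ask how fast the problem can be solved by any method, and which property of $E$ decides this. Our results are as follows.

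- If $\beta(E)<\infty$, $\|S\|_\gamma\le G$ and $\operatorname{dist}(x_0,\Gamma)\le R$, then $6n$ products give a point of $C$ with residual at most $16\beta(E)GR\,n^{-3/2}$. These points converge strongly to $P_\Gamma x_0$ (Theorem 3.6).
- For every nonzero $E$, the optimal asymptotic constant in this estimate for the range $L_2([0,1];E)$ is $\beta(E)$ up to an absolute factor (Theorem 3.7).
- For separability and $\ell_2$-$\ell_1$ games, we improve the bounds of both [12] and [13] so that they agree up to an absolute factor, in high dimension and for $\varepsilon\ge m^{-1/2}\log m$. The same order holds for suitably normalized linear matrix inequalities (Theorem 5.4).
- No method confined to the information in (1.2) attains the rate $N^{-3/2}$ in all $L_p$ spaces, for any fixed $1<p<2$ (Example 6.2).

The scheme is a shrinking projection method [21] whose cutting functionals are selected by a potential instead of by $J$. The potential comes from Burkholder's method [1], which Foster, Rakhlin and Sridharan [7, 8] brought into online learning. Keeping an explicit model of the known part of $S$, and using more than one proximal centre, are ideas found in [12]. Our damping of steps resembles that of [4]. The main new estimate is (3.5), in which the potential pays for the norm of the unknown part of $S^*y$, rather than for its square.

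All auxiliary convex problems are assumed to be solved exactly, and we make no claim about running time. The potential is explicit for linear and matrix inequalities and for $L_p$ with $1\le p\le2$. In general it is not.

## 2. Preliminaries

We write $B_{E^*}$ for the dual unit ball with its weak* topology, $P_C$ for the metric projection in $H$, and $\sigma_Q(y)=\sup_{v\in Q}\langle v,y\rangle$. By the Hahn–Banach theorem,
$$\operatorname{dist}(v,Q)=\max_{y\in B_{E^*}}\{\langle v,y\rangle-\sigma_Q(y)\}.\tag{2.1}$$
A sequence $h_1,\dots,h_k$ in $H$ is called *admissible* if $\|\sum c_jh_j\|\le2(\sum c_j^2)^{1/2}$ for all scalars $c_j$.

Let $\mathcal G_N(E)$ be the infimum, over methods using at most $N$ products, of the worst residual over all problems with $H=\ell_2$, $\operatorname{dist}(0,\Gamma)\le1$ and $\|S\|_\gamma\le1$. Define $\mathcal E_N(E)$ in the same way with $\|S\|\le1$.

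**Lemma 2.1** ([11, Chapters 6 and 9]). *The function $\gamma$ is a norm on $E^k$. If $z_i'=\sum_jU_{ij}z_j$ for a real matrix $U$, then $\gamma((z_i'))\le\|U\|_{2\to2}\,\gamma((z_j))$.*

In particular, $\gamma$ ignores order and zero terms, and it does not decrease when terms are appended. Also $\gamma(Sh_1,\dots,Sh_k)\le2\|S\|_\gamma$ for admissible sequences. If $S$ vanishes on the orthogonal complement of orthonormal vectors $e_1,\dots,e_k$, then $\|S\|_\gamma=\gamma(Se_1,\dots,Se_k)$.

**Lemma 2.2** (Lyapunov; see [18, Theorem 5.5]). *Consider finitely many finite signed measures on $[0,1]$, each absolutely continuous with respect to Lebesgue measure. Let $\pi_1,\dots,\pi_k\ge0$ have sum one. Then every measurable set $A$ has a partition $A_1,\dots,A_k$ with $\nu(A_j)=\pi_j\nu(A)$ for all $j$ and for each of these measures $\nu$.*

A *density matrix* is a positive semidefinite matrix of trace one. Put $\operatorname{Ent}(y)=-\operatorname{tr}(y\log y)$ and $D(y'\|y)=\operatorname{tr}\,y'(\log y'-\log y)$. The Gibbs variational principle and the Golden–Thompson inequality give the following.

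**Lemma 2.3** ([3]). *For positive definite density matrices $y,y'$ and symmetric $X$,*
$$D(y'\|y)\ge\operatorname{tr}(y'X)-\log\operatorname{tr}(ye^X).$$
*In particular, $D(y'\|y)\ge0$.*

The next lemma is a resisting oracle argument in the style of [15]. The form of the operator is that of [13].

**Lemma 2.4.** *Let $\dim H\ge2N+2$ and $v_0\in E$. Suppose that a rule assigns to all $y_1,\dots,y_t\in E^*$, $1\le t\le N$, a vector $v_t\in E$ annihilated by $y_1,\dots,y_t$. Put $v_{N+1}=0$ and $b=v_0/\sqrt{N+1}$.*

*For every method using at most $N$ products, there are an outcome $(v_t)$ of the rule and orthonormal vectors $e_1,\dots,e_{N+1}$ such that, for*
$$S=\sum_{t=1}^{N+1}\langle\cdot,e_t\rangle(v_{t-1}-v_t),$$
*the output $x$ is orthogonal to $e_{N+1}$. Moreover, $Sx^*=b$ for a unit vector $x^*$, while $\sqrt{N+1}\,(b-Sx)$ lies in the affine hull of $v_0,\dots,v_N$.*

*Proof.* We may allow $N$ rounds, each consisting of a product $S^*y_t$ followed by a product $Sh_t$. On receiving $y_t$, take $v_t$ from the rule and choose a unit vector $e_t$ orthogonal to all $e_s,h_s$ with $s<t$. Answer both queries using only the first $t$ terms of $S$. At the end choose $e_{N+1}$ orthogonal to $x$ and to all earlier $e_s,h_s$.

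For $s>t$ we have $\langle v_{s-1}-v_s,y_t\rangle=0$ and $e_s\perp h_t$, so all answers are correct for $S$. The remaining claims follow with $x^*=(N+1)^{-1/2}\sum e_t$. □

## 3. Main results

We first extend (1.1) to adapted sequences. The result is a vector-valued relative of Lépingle's inequality [14].

**Lemma 3.1.** *Let $\beta(E)<\infty$, and let $\zeta_1,\dots,\zeta_k$ be $E$-valued and adapted to a filtration $(\mathcal F_t)$ on a finite probability space. Put $\bar\zeta_t=\mathbb E(\zeta_t\mid\mathcal F_{t-1})$. Then*
$$\mathbb E\Big\|\sum_t(\zeta_t-\bar\zeta_t)\Big\|^2\le\beta(E)^2\,\mathbb E\,\gamma(\zeta_1,\dots,\zeta_k)^2.$$

*Proof.* Let $\tau_1,\dots,\tau_k$ be uniform on $\{1,\dots,m\}$, independent of each other and of the filtration. Divide step $t$ into $m$ substeps. At substep $j$ disclose whether $\tau_t=j$, and if so disclose $\mathcal F_t$. Then
$$d_{t,j}=1_{\{\tau_t=j\}}\zeta_t-c_{t,j}\bar\zeta_t,\qquad c_{t,j}=\frac{1_{\{\tau_t\ge j\}}}{m-j+1},$$
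are martingale differences in lexicographic order.

Since $\mathbb Ec_{t,j}=1/m$, averaging $\sum d_{t,j}$ over the $\tau_t$ gives $\sum(\zeta_t-\bar\zeta_t)$. By the triangle inequality,
$$\gamma((d_{t,j}))\le\gamma(\zeta_1,\dots,\zeta_k)+\sum_t\|\bar\zeta_t\|\Big(\sum_jc_{t,j}^2\Big)^{1/2}.$$
Finally, $\mathbb E\sum_jc_{t,j}^2=m^{-1}\sum_{j\le m}j^{-1}\to0$. Apply Jensen's inequality and (1.1), and let $m\to\infty$. □

**Definition 3.2.** Let $Y\subset B_{E^*}$ be nonempty, convex and weak* compact. A *potential* on $Y$ assigns to each finite sequence $\mathbf z$ in $E$, possibly empty, a concave weak* upper semicontinuous function $W(\cdot\,;\mathbf z):Y\to(-\infty,0]$. This function must not depend on the order of $\mathbf z$, and it must satisfy
$$W(y_\theta;\mathbf z)\ge(1-\theta)W(y;\mathbf z)+\theta W(y';\mathbf z,z)+\theta(1-\theta)\langle z,y'-y\rangle\tag{3.1}$$
for all $y,y'\in Y$, $z\in E$ and $0<\theta<1$, where $y_\theta=(1-\theta)y+\theta y'$.

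Every Banach space has the *trivial potential* $W(y;\mathbf z)=-2\sum_j\|z_j\|$.

**Lemma 3.3.** *If $\beta(E)<\infty$ and $\lambda>0$, there is a potential on $B_{E^*}$ with*
$$W(y;\mathbf z)\ge-B(\mathbf z),\qquad B(\mathbf z):=\frac{\beta(E)}2\Big(\lambda+\frac{\gamma(\mathbf z)^2}\lambda\Big).$$

*Proof.* Define
$$W_0(y;\mathbf z)=\sup\mathbb E\Big[\sum_{t=1}^k\langle\zeta_t,\eta_t-\eta_{t-1}\rangle-B(\mathbf z,\zeta_1,\dots,\zeta_k)\Big].$$
The supremum is over $k\ge0$, finite filtered probability spaces with trivial $\mathcal F_0$, martingales $(\eta_t)$ in $B_{E^*}$ with $\eta_0=y$, and adapted sequences $(\zeta_t)$ in $E$.

Taking $k=0$ gives $W_0\ge-B(\mathbf z)$. By the martingale property and Lemma 3.1,
$$\mathbb E\sum_t\langle\zeta_t,\eta_t-\eta_{t-1}\rangle=\mathbb E\Big\langle\sum_t(\zeta_t-\bar\zeta_t),\eta_k\Big\rangle\le\beta(E)\big(\mathbb E\gamma(\zeta)^2\big)^{1/2}\le\mathbb EB(\mathbf z,\zeta).$$
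Hence $W_0\le0$.

Now start a martingale at $y_\theta$. With probability $1-\theta$ move to $y$ and set $\zeta_1=0$. With probability $\theta$ move to $y'$ and set $\zeta_1=z$. This step contributes $\theta(1-\theta)\langle z,y'-y\rangle$. Continue with nearly optimal processes on the two branches, padded with zeros to a common length. This proves (3.1) for $W_0$, and the case $z=0$ proves concavity.

Let $W(\cdot\,;\mathbf z)$ be the weak* upper semicontinuous envelope of $W_0(\cdot\,;\mathbf z)$. The bounds persist. So do (3.1) and concavity, by passing to limits along nets that realize the envelopes at $y$ and $y'$. □

**Lemma 3.4.** *A potential does not increase when a term is appended to $\mathbf z$. Moreover, let $F:Y\to[-\infty,\infty)$ be concave, and suppose that $F+W(\cdot\,;\mathbf z)$ attains a finite maximum at $w$. Then for all $y\in Y$ and $z\in E$,*
$$F(y)+W(y;\mathbf z,z)\le F(w)+W(w;\mathbf z)-\langle z,y-w\rangle.$$

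*Proof.* The first assertion is (3.1) with $y=y'$. For the second, let $M$ be the maximum and evaluate $F+W(\cdot\,;\mathbf z)$ at $(1-\theta)w+\theta y$. By (3.1),
$$M\ge(1-\theta)M+\theta\big(F(y)+W(y;\mathbf z,z)\big)+\theta(1-\theta)\langle z,y-w\rangle.$$
Subtract $(1-\theta)M$, divide by $\theta$ and let $\theta\to0$. □

We now describe the scheme, in a form that also covers the later applications. Let $W$ be a potential on $Y$, and let $\varphi:Y\to(-\infty,\infty]$ be proper, convex and weak* lower semicontinuous. Put
$$g(v)=\max_{y\in Y}\{\langle v,y\rangle-\varphi(y)\},\qquad \ell(x,y)=\langle Sx,y\rangle-\varphi(y),$$
and let $\Gamma=\{x\in C:g(Sx)\le0\}$. By (2.1), the split feasibility problem is the case $Y=B_{E^*}$, $\varphi=\sigma_Q$.

Fix $x_0\in H$, $n\in\mathbb N$ and $L,R>0$. Set
$$\alpha=\frac{\sqrt n}{2R},\qquad\kappa=\frac{4L}n,\qquad C_0=C,\qquad u_0=P_Cx_0,\qquad F_0=0,\qquad\mathbf z_0=\emptyset,$$
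and write $\Phi_t=F_t+W(\cdot\,;\mathbf z_t)$. For $t=1,\dots,n$ compute
$$\begin{cases}
w_t\in\arg\max_Y\Phi_{t-1},\\
V_t=\operatorname{span}\big(\{u_{s-1},S^*w_s:1\le s\le t\}\cup\{x_s,S^*y_s:1\le s<t\}\big),\quad\Pi_t=P_{V_t},\\
x_t=P_C\big(u_{t-1}-(\kappa\alpha)^{-1}\Pi_tS^*y_t\big),\quad y_t\in\arg\max_Y\{\Phi_{t-1}+\alpha\ell(\Pi_tx_t,\cdot)\},\\
a_t=\alpha(I-\Pi_t)x_t,\quad b_t=(I-\Pi_t)S^*y_t,\quad f_t=b_t/\|b_t\|,\quad\delta_t=\alpha\|x_t-u_{t-1}\|,\\
\theta_t=(2+\delta_t^2+\|b_t\|/\kappa)^{-1},\quad r_t=\frac{\theta_t}{1-\theta_t}(a_t+f_t),\\
F_t=F_{t-1}+\alpha\theta_t\ell(x_t,\cdot),\quad\mathbf z_t=(\mathbf z_{t-1},Sr_t,-Sf_t),\\
C_t=\{x\in C_{t-1}:\ell(x,y_t)\le0\},\quad u_t=P_{C_t}x_0.
\end{cases}\tag{3.2}$$
The third line is solved jointly for $(x_t,y_t)$, and $f_t=0$ if $b_t=0$. The scheme *stops* if some $C_t$ misses the closed ball of radius $R$ about $x_0$. Otherwise its output is
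$$\bar x=\frac1\Theta\sum_{t=1}^n\theta_tx_t\in C,\qquad\Theta=\sum_{t=1}^n\theta_t.$$

**Theorem 3.5.** *Assume that*
$$W(y;Sh_1,\dots,Sh_{2n})\ge-L\quad\text{for all }y\in Y\text{ and all admissible }h_1,\dots,h_{2n}.\tag{3.3}$$
*The scheme (3.2) is well defined and uses at most $6n$ products. It does not stop if $\operatorname{dist}(x_0,\Gamma)\le R$. Whenever it does not stop,*
$$g(S\bar x)\le\frac{8LR}{n^{3/2}}.\tag{3.4}$$
*If in addition $g\ge0$, then $\|\bar x-x_0\|\le\operatorname{dist}(x_0,\Gamma)+6R/\sqrt n$.*

*Proof.* **Step 1. Existence and cost.** The point $w_t$ exists by weak* compactness. For $v\in H$ put
$$\psi(v)=\min_{x\in C}\Big\{\alpha\langle x,v\rangle+\frac{\kappa\alpha^2}2\|x-u_{t-1}\|^2\Big\}.$$
The minimizer is $x(v)=P_C(u_{t-1}-v/(\kappa\alpha))$, and $\psi$ is concave and differentiable with gradient $\alpha x(v)$.

Since $V_t$ has finite dimension, $y\mapsto\Pi_tS^*y$ is weak*-to-norm continuous. Therefore $\psi(\Pi_tS^*y)-\alpha\varphi(y)+\Phi_{t-1}(y)$ attains a finite maximum at some $y_t$. By concavity, $y_t$ remains a maximizer when the differentiable term is replaced by its linearization at $y_t$. So $y_t$ and $x_t=x(\Pi_tS^*y_t)$ solve the third line of (3.2).

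That line involves only the operator $S\Pi_t$. Thus step $t$ needs only the products
$$S^*w_t,\quad SS^*w_t,\quad Su_{t-1},\quad S^*y_t,\quad SS^*y_t,\quad Sx_t.$$
Since $\ell(x,y)\le g(Sx)$, we have $\Gamma\subset C_t$ for all $t$. This proves the assertion about stopping. From now on assume that the scheme does not stop.

**Step 2. Admissibility.** Both $r_t$ and $f_t$ are orthogonal to $V_t$, and they belong to $V_s$ for $s>t$. So pairs with different indices are orthogonal. Since $u_{t-1}\in V_t$, we have $\|a_t\|\le\delta_t$, and hence
$$\|r_t\|\le\frac{1+\delta_t}{1+\delta_t^2}\le\sqrt2.$$
Thus $\|r_t\|^2+\|f_t\|^2\le3$, and the sequence $r_1,-f_1,\dots,r_n,-f_n$ is admissible. By (3.3), $W(\cdot\,;\mathbf z_n)\ge-L$.

**Step 3. The dual estimate.** Let $M_t=\max_Y\Phi_t$, so that $M_0\le0$. By Lemma 3.4 and independence of order, $W(\cdot\,;\mathbf z_t)$ is at most each of $W(\cdot\,;\mathbf z_{t-1},Sr_t)$ and $W(\cdot\,;\mathbf z_{t-1},-Sf_t)$.

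Apply Lemma 3.4 at $w_t$ with $z=Sr_t$. Since $S^*w_t\in V_t$, we have $\langle Sr_t,w_t\rangle=0$, so
$$F_{t-1}(y)+W(y;\mathbf z_t)\le M_{t-1}-\langle Sr_t,y\rangle.$$
Apply it again at $y_t$, with $F=F_{t-1}+\alpha\ell(\Pi_tx_t,\cdot)$ and $z=-Sf_t$. Since $\langle Sf_t,y_t\rangle=\|b_t\|$ and $\Phi_{t-1}(y_t)\le M_{t-1}$,
$$F_{t-1}(y)+\alpha\ell(\Pi_tx_t,y)+W(y;\mathbf z_t)\le M_{t-1}+\alpha\ell(\Pi_tx_t,y_t)+\langle Sf_t,y\rangle-\|b_t\|.$$
Add these inequalities with weights $1-\theta_t$ and $\theta_t$. The linear terms on the right sum to $-\theta_t\langle Sa_t,y\rangle$. Move this term to the left and use $\alpha\ell(\Pi_tx_t,y)+\langle Sa_t,y\rangle=\alpha\ell(x_t,y)$. The left side becomes $\Phi_t(y)$, and therefore
$$M_t\le M_{t-1}+\theta_t\big(\alpha\ell(\Pi_tx_t,y_t)-\|b_t\|\big).\tag{3.5}$$

**Step 4. The primal estimate.** Put $\rho_t=\alpha\|u_t-u_{t-1}\|$. Comparing the minimizer $x_t$ with $u_t\in C$ gives
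$$\alpha\ell(\Pi_tx_t,y_t)+\frac\kappa2\delta_t^2\le\alpha\ell(\Pi_tu_t,y_t)+\frac\kappa2\rho_t^2.$$
Since $\ell(u_t,y_t)\le0$ and $b_t\perp u_{t-1}$,
$$\alpha\ell(\Pi_tu_t,y_t)=\alpha\ell(u_t,y_t)-\alpha\langle u_t-u_{t-1},b_t\rangle\le\rho_t\|b_t\|\le\frac{1+\rho_t^2}2\|b_t\|.$$
The definition of $\theta_t$ gives $\theta_t(\|b_t\|+\kappa\delta_t^2)=\kappa(1-2\theta_t)$ and $\theta_t(\kappa+\|b_t\|)\le\kappa$. So (3.5) implies
$$M_t-M_{t-1}\le\frac{\theta_t}2\Big((\kappa+\|b_t\|)\rho_t^2-\|b_t\|-\kappa\delta_t^2\Big)\le\frac\kappa2\big(\rho_t^2-1+2\theta_t\big).\tag{3.6}$$

**Step 5. Summation.** Since $u_t\in C_{t-1}$ and $u_{t-1}=P_{C_{t-1}}x_0$,
$$\|u_t-u_{t-1}\|^2\le\|u_t-x_0\|^2-\|u_{t-1}-x_0\|^2.$$
Hence $\sum\rho_t^2\le\alpha^2R^2=n/4$. Summing (3.6) yields $M_n\le\kappa\Theta-3\kappa n/8=\kappa\Theta-3L/2$.

On the other hand, $F_n=\alpha\Theta\,\ell(\bar x,\cdot)$, so Step 2 gives $M_n\ge\alpha\Theta\,g(S\bar x)-L$. Consequently
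$$\alpha\Theta\,g(S\bar x)\le\kappa\Theta-L/2.$$
This proves (3.4), because $\kappa/\alpha=8LRn^{-3/2}$.

If $g\ge0$, the same inequality gives $\Theta\ge n/8$. Also $\sum\theta_t\delta_t^2\le n$ and $\|u_{t-1}-x_0\|\le\operatorname{dist}(x_0,\Gamma)$. By the Cauchy–Schwarz inequality,
$$\|\bar x-x_0\|\le\operatorname{dist}(x_0,\Gamma)+\frac1{\alpha\Theta}\sum_t\theta_t\delta_t\le\operatorname{dist}(x_0,\Gamma)+\frac{\sqrt8}\alpha.$$
Since $\sqrt8/\alpha\le6R/\sqrt n$, the proof is complete. □

**Theorem 3.6.** *Let $E\ne\{0\}$ satisfy $\beta(E)<\infty$, and let $\Gamma=C\cap S^{-1}Q$. Suppose that positive bounds $G\ge\|S\|_\gamma$ and $R\ge\operatorname{dist}(x_0,\Gamma)$ are given. For each $n$, a method with at most $6n$ products returns $\bar x_n\in C$ such that*
$$\operatorname{dist}(S\bar x_n,Q)\le\frac{16\,\beta(E)\,GR}{n^{3/2}}.$$
*The sequence $\{\bar x_n\}$ converges strongly to $P_\Gamma x_0$.*

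*Proof.* Take the potential of Lemma 3.3 with $\lambda=2G$. By Lemma 2.1, (3.3) holds with $L=2\beta(E)G$. Theorem 3.5 with $g=\operatorname{dist}(\cdot,Q)$ gives the estimate, and also
$$\limsup_n\|\bar x_n-x_0\|\le\operatorname{dist}(x_0,\Gamma).$$
By weak lower semicontinuity, every weak cluster point lies in $\Gamma$ and is at distance at most $\operatorname{dist}(x_0,\Gamma)$ from $x_0$. So $\bar x_n\rightharpoonup P_\Gamma x_0$ and $\|\bar x_n-x_0\|\to\|P_\Gamma x_0-x_0\|$. In a Hilbert space this implies strong convergence. □

Each $\bar x_n$ comes from a separate run. Running $n=1,2,4,\dots$ in succession gives a single convergent process at no more than twice the cost.

We now prove that the exponent is optimal and that (1.1) is necessary in Bochner spaces.

**Theorem 3.7.** *Let $E$ be a nonzero Banach space and $X=L_2([0,1];E)$. Then*
$$\tfrac12\beta(E)\le\liminf_{N\to\infty}N^{3/2}\mathcal G_N(X)\le\limsup_{N\to\infty}N^{3/2}\mathcal G_N(X)\le236\,\beta(E).$$
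*In particular, $\mathcal G_N(X)=O(N^{-3/2})$ if and only if $\beta(E)<\infty$. The lower bound already holds for linear equations, that is, for $C=H$ and $Q$ a singleton.*

*Proof.* Fubini's theorem gives $\beta(X)\le\beta(E)$. The upper bound follows from Theorem 3.6 with $n=\lfloor N/6\rfloor$, since $16\cdot6^{3/2}<236$.

For the lower bound, let $d_1,\dots,d_k$ be martingale differences on a finite probability space with $\mathbb E\|\sum d_j\|^2=1$. Put $\Lambda^2=\mathbb E\gamma(d_1,\dots,d_k)^2$. Choose $\eta$ of norm one in $L_2(E^*)$ such that the numbers $a_j=\mathbb E\langle d_j,\eta\rangle$ have sum one.

We first spread this martingale evenly over time. Let $M=N+1+k$ and $m_j=\lfloor M\max\{a_j,0\}\rfloor$. Then $\sum m_j\ge N+1$. Take consecutive blocks $I_1,\dots,I_k$ of integers, starting at $0$, with $|I_j|=m_j$. For each nonempty block choose $\tau_j$ uniformly in $I_j$, independently of everything else, and put
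$$D_t=\frac{m_j}{Ma_j}\,1_{\{\tau_j=t\}}\,d_j\qquad(t\in I_j).$$
Given the $\tau_j$, this sequence arises from $(d_j)$ by deleting terms, multiplying by numbers in $[0,1]$ and inserting zeros. Hence $D_0,\dots,D_N$ are martingale differences, and $\mathbb E\gamma(D_0,\dots,D_N)^2\le\Lambda^2$. Moreover $\mathbb E\langle D_t,\eta\rangle=1/M$ for every $t$. So each affine combination of $D_0,\dots,D_N$ has $L_2$ norm at least $1/M$.

Next we construct a rule as in Lemma 2.4 whose outcome $v_0,\dots,v_N\in X$ always has the joint law of $D_0,\dots,D_N$. Fix $v_0$ with the law of $D_0$. Suppose that $v_0,\dots,v_{t-1}$ have been chosen and that $y_1,\dots,y_t\in X^*$ are given.

Let $A$ be an atom of the algebra generated by $v_0,\dots,v_{t-1}$. Given the corresponding past, $D_t$ takes values $z_j$ with probabilities $\pi_j$, and $\sum\pi_jz_j=0$. Apply Lemma 2.2 to Lebesgue measure and to all the measures $A'\mapsto\langle1_{A'}z_j,y_s\rangle$ with $s\le t$. Set $v_t=z_j$ on $A_j$. Then
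$$\langle1_Av_t,y_s\rangle=\Big\langle1_A\sum_j\pi_jz_j,\ y_s\Big\rangle=0.$$
Doing this on every atom defines the rule.

By Lemma 2.1 and Fubini's theorem, the operator of Lemma 2.4 satisfies $\|S\|_\gamma\le2\gamma(v_0,\dots,v_N)\le2\Lambda$. Divide the rule by $2\Lambda$ and take $C=H$, $Q=\{b\}$. We obtain
$$\mathcal G_N(X)\ge\frac1{2\Lambda(N+1+k)\sqrt{N+1}}.$$
Thus the lower limit is at least $1/(2\Lambda)$. The supremum of $1/\Lambda$ over the normalized martingales is $\beta(E)$. □

## 4. An extension of the main results

The scheme also handles convex minimization, including inconsistent feasibility problems, and it produces a dual certificate. We keep the notation $Y,\varphi,g,\ell$ of Section 3.

**Theorem 4.1.** *Let $C$ lie in the closed ball of radius $R$ about $x_0$. Suppose that a given $L\ge\|S\|$ satisfies (3.3) for every $n$. For each $\varepsilon>0$, a method with at most $1+c(LR/\varepsilon)^{2/3}$ products finds $x\in C$ and $y\in Y$ with*
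$$g(Sx)-\min_{x'\in C}\ell(x',y)\le\varepsilon,$$
*where $c$ is an absolute constant. If only $\|S\|\le1$ is assumed, then $1+c(R/\varepsilon)^2$ products suffice.*

*Proof.* We maintain a pair $(x,y)$ and numbers $a,\Delta$ such that
$$a\le\min_C\ell(\cdot,y)\le g(Sx)\le a+\Delta.$$
Initially take any $x\in C$ and a maximizer $y$ of $\ell(x,\cdot)$. This costs one product, and we may take $\Delta=2LR$ and $a=g(Sx)-\Delta$.

While $\Delta>\varepsilon$, run (3.2) for $g-\lambda$, where
$$\lambda=a+\Delta/3,\qquad n=\lceil(24LR/\Delta)^{2/3}\rceil.$$

*Case 1. The scheme does not stop.* Then (3.4) gives $g(S\bar x)\le a+2\Delta/3$. Replace $x$ by $\bar x$.

*Case 2. The scheme stops at step $t$.* Then $C_t$ is empty. The compact convex set $\{(\ell(x',y_s)-\lambda)_{s\le t}:x'\in C\}$ therefore misses the nonpositive orthant of $\mathbb R^t$. By separation there are convex weights $\mu_s$ with $\sum\mu_s\ell(\cdot,y_s)>\lambda$ on $C$. They can be found without further products. Replace $y$ by $\sum\mu_sy_s$ and $a$ by $\lambda$, using the concavity of $\ell$ in $y$.

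In both cases $\Delta$ can be replaced by $2\Delta/3$. Since $\Delta\le2LR$, a stage costs at most $12(24LR/\Delta)^{2/3}$ products. Summing the geometric series proves the first claim.

If $\|S\|\le1$, the trivial potential satisfies (3.3) with $L=8n$, so the bound (3.4) becomes $64R/\sqrt n$. The same argument, starting from $\Delta=2R$ and taking $n=\lceil(192R/\Delta)^2\rceil$, proves the second claim. □

## 5. Applications

We first return to the problem of [19]. There $E$ is smooth, strictly convex and reflexive, $A$ is maximal monotone on $H$, and the $U_i$ are demimetric mappings on a closed convex subset of $H$. The mapping $T:E\to E$ is firmly nonexpansive-like, meaning that
$$\langle Tv-Tv',J(v-Tv)-J(v'-Tv')\rangle\ge0\qquad(v,v'\in E).$$
The sets $C=A^{-1}0\cap\bigcap_i\operatorname{Fix}U_i$ and $Q=\operatorname{Fix}T$ are closed and convex [19, Section 2]. As in Definition 1.1, they are regarded as known.

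**Corollary 5.1.** *In this setting, under the hypotheses of Theorem 3.6, the points $\bar x_n$ converge strongly to $P_\Gamma x_0$ and*
$$\|S\bar x_n-TS\bar x_n\|\le16\,\beta(E)\,GR\,n^{-3/2}.$$

*Proof.* For $v'\in Q$ the defining inequality gives $\|v-Tv\|^2\le\langle v-v',J(v-Tv)\rangle$. Hence $\|v-Tv\|\le\operatorname{dist}(v,Q)$. □

We turn to linear and matrix inequalities. Let $\mathbb S^m$ be the space of symmetric $m\times m$ matrices, with the spectral norm and the trace pairing. We identify $\ell_\infty^m$ with the diagonal matrices.

Call $S:H\to\mathbb S^m$ *normalized* if $\sum_j(Se_j)^2\preceq I$ for an orthonormal basis $(e_j)$. For $S:H\to\ell_\infty^m$ this says that every row has norm at most one, which is equivalent to $\|S\|\le1$. The following potential is entropy with a second order correction, as used in online learning [20].

**Lemma 5.2.** *Let $Y$ be the set of density matrices if $E=\mathbb S^m$, and the probability simplex if $E=\ell_\infty^m$. Put $\omega(z,y)=\frac14\operatorname{tr}(yz^2)$ if $\|z\|\le2$, and $\omega(z,y)=2\|z\|$ otherwise. Then*
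$$W(y;\mathbf z)=4(\operatorname{Ent}(y)-\log m)-\sum_j\omega(z_j,y)$$
*is a potential on $Y$. For normalized $S$, it satisfies (3.3) for every $n$ with $L=4\log m+1$.*

*Proof.* The function is continuous, concave and nonpositive. If $\|z\|>2$, then (3.1) follows from concavity and $\langle z,y'-y\rangle\le2\|z\|$.

Let $\|z\|\le2$. By continuity we may assume that $y,y'$ are positive definite. We have
$$\operatorname{Ent}(y_\theta)-(1-\theta)\operatorname{Ent}(y)-\theta\operatorname{Ent}(y')=(1-\theta)D(y\|y_\theta)+\theta D(y'\|y_\theta)\ge\theta D(y'\|y_\theta).$$
Since $e^{s-s^2}\le1+s$ for $|s|\le1/2$, the matrix $X=z/4-z^2/16$ satisfies $e^X\preceq I+z/4$. Lemma 2.3 gives
$$4D(y'\|y_\theta)\ge\langle z,y'\rangle-\omega(z,y')-\langle z,y_\theta\rangle=(1-\theta)\langle z,y'-y\rangle-\omega(z,y').$$
As $\omega$ is affine in $y$, this proves (3.1).

For a unit vector $v\in\mathbb R^m$, the operator $h\mapsto(Sh)v$ has Hilbert–Schmidt norm at most one. So $\sum_j\|(Sh_j)v\|^2\le4$ for admissible $(h_j)$, that is, $\sum_j(Sh_j)^2\preceq4I$. In particular $\|Sh_j\|\le2$ and $\sum_j\omega(Sh_j,y)\le1$. □

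**Theorem 5.3.** *There are absolute constants $c_1,c_2>0$ such that, for $N\ge1$ and $m\ge(N+1)^3$,*
$$c_1\min\Big\{\frac1{\sqrt N},\frac{\log m}{N^{3/2}}\Big\}\le\mathcal E_N(\ell_\infty^m)\le c_2\min\Big\{\frac1{\sqrt N},\frac{\log m}{N^{3/2}}\Big\}.$$
*The upper bound holds for every $m\ge2$.*

*Proof.* For $N<6$, the point $P_C0$ has residual at most one. For $N\ge6$, apply Theorem 3.5 with $n=\lfloor N/6\rfloor$ to $\tilde Sx=(Sx,-Sx)\in\ell_\infty^{2m}$. Let $Y$ be the simplex and $\varphi(y',y'')=\sigma_Q(y'-y'')$. By (2.1), $g(\tilde Sx)=\operatorname{dist}(Sx,Q)$. The trivial potential and Lemma 5.2 give the two upper bounds.

For the lower bound put
$$\mu=\min\Big\{1,\frac{\log m}{3N}\Big\},\qquad v_0=\mu\mathbf 1,\qquad I_0=\{1,\dots,m\}.$$
Given $I_{t-1}$ and $y_1,\dots,y_t$, let $v_t$ be a vertex of the polytope
$$\Big\{v\in[-1,\mu]^m:\ \operatorname{supp}v\subset I_{t-1},\ \sum_iv(i)=0,\ \langle v,y_s\rangle=0\ \text{for }s\le t\Big\},$$
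which contains $0$. Put $I_t=\{i:v_t(i)=\mu\}$.

At a vertex, at most $t+1$ coordinates in $I_{t-1}$ lie strictly between $-1$ and $\mu$. If $k$ coordinates equal $-1$, the zero sum gives $k\le\mu(|I_{t-1}|-k)$. Therefore
$$|I_t|\ge\frac{|I_{t-1}|}{1+\mu}-(N+1),$$
and so
$$|I_N|\ge e^{-\mu N}m-N(N+1)\ge m^{2/3}-N(N+1)>0.$$

For each $i$, the sequence $v_0(i),\dots,v_{N+1}(i)$ equals $\mu$ for a while, then takes one value $a\in[-1,\mu]$, and vanishes afterwards. Its squared increments sum to at most $(\mu-a)^2+a^2\le5$. Hence Lemma 2.4, applied to the rule $v_t/\sqrt5$, gives an operator with $\|S\|\le1$.

For $i\in I_N$ only the last increment is nonzero, and the output $x$ is orthogonal to $e_{N+1}$. Thus
$$Sx^*=\rho\mathbf 1,\qquad(Sx)(i)=0\quad(i\in I_N),\qquad\text{where }\rho=\frac\mu{\sqrt{5(N+1)}}.\tag{5.1}$$
With $C=H$ and $Q=\{\rho\mathbf 1\}$, the residual is at least $\rho$. □

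Now let $S$ be a normalized operator from $\mathbb R^d$ into $\ell_\infty^m$ or $\mathbb S^m$, and let $Y$ be as in Lemma 5.2. We consider two problems.

**(a)** Find $x$ with $\|x\|\le1$ and $y\in Y$ such that $\|S^*y\|-\lambda_{\min}(Sx)\le\varepsilon$.

**(b)** Given that $\lambda_{\min}(Sx^*)\ge\varepsilon$ for some unit vector $x^*$, find $x$ with $\lambda_{\min}(Sx)>0$.

For $\ell_\infty^m$, problem (a) is the $\ell_2$-$\ell_1$ matrix game and problem (b) is linear separability with margin $\varepsilon$.

**Theorem 5.4.** *Let $m\ge2$, $0<\varepsilon<1$ and*
$$K=\min\Big\{\varepsilon^{-2},\Big(\frac{\log m}\varepsilon\Big)^{2/3}\Big\}.$$
*For either range, problems (a) and (b) can be solved with $O(K)$ products, with an absolute constant. If $\varepsilon\ge m^{-1/2}\log m$ and $d\ge K$, every deterministic method for either problem needs more than $K/11$ products in the worst case.*

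*Proof.* For (a), apply Theorem 4.1 and Lemma 5.2 to $-S$, with $\varphi=0$ and $C$ the unit ball. A solution of (a) with accuracy $\varepsilon/2$ solves (b), because in that case $\|S^*y\|\ge\varepsilon$ for all $y\in Y$.

For the lower bound it suffices to use diagonal operators, since $S^*y$ then depends only on the diagonal of $y$. At least one product is necessary, as is seen from the two operators whose rows all equal $e_1$ or all equal $-e_1$.

Let $1\le N\le K/11$. Then $K^3\le(\varepsilon^{-1}\log m)^2\le m$, so $(N+1)^3\le m$. Also $2N+2\le d$. Thus (5.1) is available, and
$$\rho\ge\min\Big\{\frac1{\sqrt{10N}},\frac{\log m}{3\sqrt{10}\,N^{3/2}}\Big\}>\varepsilon.$$
The instance has margin at least $\rho$, but the output satisfies $\lambda_{\min}(Sx)\le0$. So the method fails (b). It also fails (a), since $\|S^*y\|\ge\rho$ for every $y\in Y$. □

## 6. Examples

The first example makes the scheme explicit in $L_p$, with a constant that stays bounded as $p\to1$. For $p=1$ the potential is a form of the diagonal AdaGrad regularizer [6].

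**Example 6.1.** Let $E=L_p$ over a σ-finite measure, with $1\le p\le2$ and conjugate exponent $q$. For $s=(\sum_jz_j^2)^{1/2}$ put
$$W(y;\mathbf z)=-\int\big(5s^p+s^{2-p}y^2+|y|^q\big),$$
omitting the last term when $p=1$. This function is concave and weak* upper semicontinuous on $B_{E^*}$.

To check (3.1), work pointwise with $\Delta=|y'-y|$ and $s'=(s^2+z^2)^{1/2}$. Clarkson's inequality and concavity in $\theta$ give
$$(1-\theta)|y|^q+\theta|y'|^q-|y_\theta|^q\ge2\theta(1-\theta)(\Delta/2)^q.$$
It is therefore enough to prove
$$5(s'^p-s^p)+s^{2-p}\Delta^2+2(\Delta/2)^q\ge|z|\Delta,$$
again without the last term on the left when $p=1$.

Note that $5(2^{p/2}-1)\ge2$. If $0<|z|\le s$, the first term is at least $2z^2s^{p-2}$, and the arithmetic–geometric mean inequality applies. If $|z|>s$, the first term is at least $2|z|^p$. We then use Young's inequality, or $\Delta\le2$ when $p=1$.

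Young's inequality also gives $W\ge-6\|s\|_p^p-2$. Suppose that $(Sx)(\omega)=\langle x,k(\omega)\rangle$ with $\|k\|_{L_p(H)}\le1$. For admissible sequences $s\le2\|k(\cdot)\|$, so (3.3) holds with $L=26$. If $\operatorname{dist}(x_0,\Gamma)\le R$, the residual of (3.2) is at most $208\,Rn^{-3/2}$.

The second example shows that the choice of functional in (1.2) is itself an obstacle, whatever step sizes, anchors, inertial terms or hybrid projections are added.

**Example 6.2.** Let $1<p<2$ and $E=\mathbb R\oplus_pL_p[0,1]$. Consider a deterministic method that queries $N$ points $h\in\ell_2$ and receives only $Sh$ and $S^*J(Sh-P_QSh)$, where $P_Q$ is the metric projection in $E$. We show that its residual can be at least
$$\tfrac18\,\|S\|_\gamma\operatorname{dist}(0,\Gamma)\,(N+1)^{1/p-2}.$$

Put $k=N+1$, $\eta=(4k)^{-1/q}$ and $c_i=(1-\frac1{2k})^i\in[\frac12,1]$ for $1\le i\le k$. With Rademacher functions $r_i$ and orthonormal vectors $e_i$ to be chosen, define
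$$y_i=(1,\eta r_i),\qquad Q=\{v:\langle v,y_i\rangle+c_i\le0\ \text{for all }i\},\qquad Sx=\Big(0,\sum_i\langle x,e_i\rangle r_i\Big).$$
Then $\|S\|_\gamma\le\sqrt k$, and $-\eta^{-1}\sum c_ie_i$ is a solution of norm at most $\sqrt k/\eta$.

For $v\notin Q$, the functional $J(v-P_Qv)$ is a nonnegative combination of those $y_i$ whose constraints are active at $P_Qv$. Hence $v-P_Qv=(a,\phi)$ with $a>0$ and $|\phi|\le a\eta^{q-1}$. It follows that $|\langle v-P_Qv,y_i\rangle-a|\le a/(4k)$ for all $i$. Writing $\nu_i=\langle v,y_i\rangle+c_i$, we obtain
$$\nu_i>\Big(1-\frac1{2k}\Big)\nu_j\qquad\text{for every active }i\text{ and every }j.$$

On receiving $h_t$, choose $e_t$ orthogonal to $h_1,\dots,h_t$ and to the earlier $e_i$. For $v=Sh_t$ we then have $\nu_i=c_i$ for all $i\ge t$. So no index $i>t$ is active when $v\notin Q$, and the answer depends only on $e_1,\dots,e_t$.

Finally choose $e_k$ orthogonal to all queries, to the earlier $e_i$ and to the output $x$. Then $\operatorname{dist}(Sx,Q)\ge c_k/\|y_k\|\ge1/4$. Since $\|S\|_\gamma\operatorname{dist}(0,\Gamma)\le k/\eta\le2k^{2-1/p}$, the claim follows.
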